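# The performance ratio of the Nearest Neighbor heuristic on random points in high dimension

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the nearest neighbor heuristic ($NN$) for the traveling salesman problem on $n$ independent uniform points of a $d$-dimensional cube, where $d$ is large and $n\to\infty$ first. Lengths are scaled so that a ball of radius 1 contains one point on average. We prove that the mean edge length of the $NN$ tour is $\Gamma(1+1/d)\,d/(d-1)$, up to an expected error exponentially small in $d$. We also prove that the mean edge length of an optimal tour is $1+(2-2\gamma-\ln 2)/d+o(1/d)$, where $\gamma$ is Euler's constant. This confirms the $1/d$ term predicted by Percus and Martin. The performance ratio of $NN$ on these instances is therefore $1-(\gamma+\ln2-1)/d+o(1/d)$.

*Keywords*: Nearest neighbor heuristic; Performance ratio; Probabilistic analysis; Traveling salesman problem.

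Given a finite set $I$ of cities with their distances, $Min\ TSP$ asks for a shortest Hamiltonian cycle, of length $OPT(I)$. The nearest neighbor heuristic always moves to the closest unvisited city, and returns a tour of length $NN(I)$. As in Monnot [9], we measure its quality by the performance ratio
$$\rho(I)=OPT(I)/NN(I)\le 1 .$$
The worst ratio is $\Theta(1/\log n)$ on metric instances (Rosenkrantz et al. [14]). Monnot [9], looking for bounds closer to practice, showed that it is exactly $2/(t+1)$ when all costs lie in $[a;ta]$. On random planar instances, experiments give tours about 25% longer than optimal [6]. Our aim is to compute the ratio on random Euclidean instances, and we do so in high dimension.

Let $\mu$ be Lebesgue measure on $\mathbb R^d$, scaled so that the open ball $B(x,r)$ has measure $r^d$. Let $Q$ be a cube with $\mu(Q)=n$. The instance $I_n$ consists of $n$ independent uniform points of $Q$, the first being the starting city.

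By Beardwood, Halton and Hammersley [4], $OPT(I_n)/n$ converges to a constant $b_d$, and Rhee [13] proved that $b_d\to1$. Percus and Martin [12] (see also [5]) used the cavity method of Krauth and Mézard [8] to conjecture that
$$b_d=1+K/d+O(1/d^2),\qquad K=2-2\gamma-\ln2 .$$
For independent distances, cavity predictions were proved by Wästlund [16].

Much less is known about $NN(I_n)$. Its order of magnitude is classical [15]. Aldous [2] conjectures, in the plane, that $NN(I_n)/n$ converges, and notes that the usual subadditivity and concentration arguments seem unavailable. To our knowledge, no sharp estimate has been proved.

We show that for large $d$, $NN(I_n)/n$ is exponentially close in mean to
$$a_d=\Gamma(1+1/d)\,\frac d{d-1},$$
and that $b_d=1+K/d+o(1/d)$. The heuristic thus loses a fraction $(0.2703\ldots+o(1))/d$. We do not prove that $NN(I_n)/n$ converges for a fixed $d$.

Throughout, $d$ is larger than an absolute constant, $n$ is large in terms of $d$, and the constants in $O(\cdot)$ are absolute.

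## 1. The Nearest Neighbor algorithm

$[NN]$
**input**: a set of cities and a starting city $X_0$;
**output**: a tour;
  Set $t=0$;
  While some city is unvisited do
    Let $X_{t+1}$ be the unvisited city closest to $X_t$;
    Set $r_t=|X_{t+1}-X_t|$ and increase $t$ by one;
  End while;
  Return to $X_0$.

If the unvisited cities were always spread evenly with density $p$, a step would have mean length $\int_0^\infty e^{-pr^d}dr$. The average of this over $p\in[0,1]$ is $a_d$. The difficulty is that the salesman might instead clear space behind a sharp front, which would give a different constant. We will attach a decreasing *level* to every location. Since the salesman is drawn toward high levels, nearby levels are forced to fall together.

**Theorem 1.1.** *There are absolute constants $c>0$ and $d_0$ such that, for every $d\ge d_0$,*
$$\limsup_{n\to\infty}\ \mathbb E\,\bigl|NN(I_n)/n-a_d\bigr|\le e^{-cd}.$$

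Until the last paragraph of the proof, the cities are $X_0$ and the $N$ points of an independent Poisson process of intensity $\mu$ on $Q$. We write $\kappa_{x,s}$ for the uniform probability on the sphere of center $x$ and radius $s^{1/d}$, so that $\mu=\int_0^\infty\kappa_{x,s}\,ds$.

Let $S(r)$ be the largest number of cities with mutual distances at least $r$. As in [14] and [9], two cities that are both left by a step of length at least $r$ are at distance at least $r$. Hence there are at most $S(r)$ such steps. We bound $S(r)$ by combining a Fourier estimate of the kind used in [10] with the method of Kleitman and Winston [7].

**Lemma 1.2.** *We always have $\int_8^{\operatorname{diam}Q}S(u)\,du\le2^{-d}n$. Moreover, for $1\le r\le1.01$,*
$$\mathbb E\,S(r)=O(nr^{-d/3}),\qquad \mathbb E\int_r^{\operatorname{diam}Q}S(u)\,du=O(nr^{-d/3}).$$

**Proof:** Packing balls of radius $u/2$ gives $S(u)\le n(4/u)^d$ for $u$ up to the side of $Q$. Larger $u$ contribute $o(n)$ to the integral. This proves the first claim. Since $S$ is nonincreasing, it remains to bound $\mathbb E\,S(r)$.

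The Fourier transform of the uniform probability on the unit sphere is $\Gamma(\nu+1)(2/u)^\nu J_\nu(u)$, where $\nu=d/2-1$. It is at least $-0.9^d$, because $J_\nu>0$ on $(0,\nu]$ and $|J_\nu|\le1$. Embed $Q$ in a torus whose side is longer by 4, and whose measure is thus at most $2n$. Parseval's identity gives, for measurable $A\subseteq Q$,
$$\int_A\mu(A\cap B(x,r))\,d\mu(x)\ \ge\ r^d\mu(A)\Bigl(\frac{\mu(A)}{2n}-0.9^d\Bigr).\tag{1.1}$$

Put $\alpha=r^{-d/3}\ge0.9^d$. For a finite set $F$, let $A(F)$ be the set of points of $Q$ at distance at least $r$ from $F$, and let
$$A^-(F)=\{x\in A(F):\ \mu(A(F)\cap B(x,r))<\alpha^{-2}\}.$$
By (1.1), $\mu(A^-(F))\le4\alpha n$.

Let $Z$ be a set of Poisson points with mutual distances at least $r$. Start from $F=\emptyset$. While $Z$ has a point in $A(F)\setminus A^-(F)$, add such a point to $F$. Each addition lowers $\mu(A(F))$ by at least $\alpha^{-2}$. We therefore end with $|F|\le\alpha^2n$ and $Z\subseteq F\cup A^-(F)$.

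By the Mecke formula and the Poisson tail bound, the expected number of sets $F$ of at most $\alpha^2n$ Poisson points for which $A^-(F)$ holds more than $12\alpha n$ points is at most
$$e^{-4\alpha n}\sum_{i\le\alpha^2n}\frac{n^i}{i!}\le e^{-4\alpha n}(e/\alpha^2)^{\alpha^2n}\le e^{-\alpha n}.$$
So $S(r)\le13\alpha n+1$ with probability at least $1-e^{-\alpha n}$. As $S(r)\le N+1$ always, the lemma follows. $\Box$

We now view the algorithm as an exploration of $Q$. Set $r_N=\infty$ and
$$V_0=Q,\qquad C_t=V_t\cap B(X_t,r_t),\qquad V_{t+1}=V_t\setminus C_t .$$
The cells $C_t$ partition $Q$. Given the history $\mathcal F_t$ up to $X_t$, the unvisited cities form a Poisson process on $V_t$. In particular, $\mu(C_t)$ is conditionally dominated by an exponential variable of mean 1.

For $y\in V_t$, the conditional density of $X_{t+1}$ at $y$ and the probability $\mathbb P(y\in C_t\mid\mathcal F_t)$ are both equal to $\exp(-\mu(V_t\cap B(X_t,|y-X_t|)))$. So for every bounded $\mathcal F_t$-measurable function $g$, with the convention $g(X_{N+1})=0$,
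$$\mathbb E[g(X_{t+1})\mid\mathcal F_t]=\mathbb E\Bigl[\int_{C_t}g\,d\mu\Bigm|\mathcal F_t\Bigr].\tag{1.2}$$

Order the locations of $Q$ by their cell, and within $C_t$ by their distance to $X_t$. We write $\prec$ for this order. For $x\in C_t$, the set $V(x)=\{y:y\succ x\}$ is, up to a null set, what $V_{t+1}$ would be if $X_{t+1}$ were $x$.

Group the steps into blocks of $k=\lceil1.01^d\rceil$, and let $J(y)=\lfloor t/k\rfloor$ for $y\in C_t$. Call $y\in C_t$ *regular* if $k$ does not divide $t$ and $r_{t-1},r_t\le1.01$. Let $A_j$ be the set of regular locations with $J(y)=j$, and define
$$h_j(y)=\mathbb P(y\in A_j\mid\mathcal F_{jk}),\qquad \varphi_j(y)=\prod_{i<j}(1-h_i(y)).$$
We call $\varphi_j(y)$ the *level* of $y$. It stops changing after block $J(y)$, and we denote its final value by $\Phi(y)$. For $0<\theta\le1$, let
$$T_y(\theta)=\min\{j:\ \varphi_{j+1}(y)<\theta\}.$$
This is a stopping time for $(\mathcal F_{jk})_j$. It is finite exactly when $\Phi(y)<\theta$, and in that case $T_y(\theta)\le J(y)$.

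A bounded figure is *randomly placed* if it is moved by a uniform orthogonal map and then by a uniform translation in $Q$, independently of the cities. The boundary of $Q$ affects probabilities only by $o(1)$ as $n\to\infty$, and we absorb this in the error terms. We put
$$\varepsilon=e^{-c_0d},\qquad\delta=\varepsilon^{1/4},\qquad\omega=\delta^{1/3},$$
where the absolute constant $c_0\in(0,10^{-4})$ is small enough for the next lemma.

**Lemma 1.3.** *(i) We always have $h_j(y)\le\varepsilon$. A uniform point of $Q$ is regular with probability at least $1-\varepsilon$.*

*(ii) For every $y$ and $\theta$, $\mathbb P(\Phi(y)<\theta)\le2\theta$.*

*(iii) Let $\kappa$ be the uniform probability on a randomly placed sphere of dimension $d-1$ or $d-2$, with radius in $[0.86,1.01]$. Then $\mathbb E|\kappa\{\Phi<\theta\}-\theta|=O(\varepsilon)$ for every $\theta\in(0,1]$.*

**Proof:** (i) Suppose that $y\in C_t$ is regular, and let $\ell=|y-X_{t-1}|$. Then $|X_t-X_{t-1}|\le\min(\ell,1.01)$ and $|X_t-y|\le1.01$. This confines $X_t$ to an $\mathcal F_{t-1}$-measurable ball of radius
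$$\min\bigl(\ell,\sqrt{1.01^2-\ell^2/4}\bigr)\le0.91 .$$
The conditional density of $X_t$ is at most 1, so $h_j(y)\le k\,0.91^d$.

By Lemma 1.2, the expected number of irregular cells is $O(1.01^{-d/3}n)$. Also $\mathbb E\sum_t\mu(C_t)^2\le2(n+1)$. By Cauchy–Schwarz, the irregular cells have expected total measure $O(1.01^{-d/6}n)$.

(ii) Let $M_j(y)$ be the process
$$\theta\,\mathbf 1\{y\notin A_0\cup\dots\cup A_{j-1}\}/\varphi_j(y),$$
stopped at $T=T_y(\theta)$. It starts at $\theta$ and stays in $[0,1]$. It is a martingale, since for $j<T$,
$$M_{j+1}(y)-M_j(y)=-\frac{\theta}{\varphi_{j+1}(y)}\bigl(\mathbf 1\{y\in A_j\}-h_j(y)\bigr).$$
If $T<\infty$, its final value lies in $[1-\varepsilon,1]$. This gives (ii).

(iii) If $T=\infty$ and $y$ is regular, the final value is 0. Hence $\int M_\infty\,d\kappa$ differs from $\kappa\{\Phi<\theta\}$ by $O(\varepsilon)$ in mean. The coefficient $\theta/\varphi_{j+1}(y)$ above is $\mathcal F_{jk}$-measurable and at most 1. By orthogonality of martingale increments,
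$$\mathbb E\Bigl(\int M_\infty\,d\kappa-\theta\Bigr)^2\le\sum_j\mathbb E\,\kappa(A_j)^2 .$$

The right side is the probability that two independent samples $z,z'$ of $\kappa$ lie in the same $A_j$. Since $0.86\sqrt2>1.1$, we have $|z-z'|\ge1.1$ except with probability exponentially small in $d$. Given $z$, the direction of $z'-z$ is uniform, and each $A_j$ is covered by $k$ balls of radius $1.01$. The remaining probability is therefore at most $k(1.01/1.1)^{d-1}+o(1)$. $\Box$

We record two consequences. Let $x$ be uniform in $Q$. We have $T_x(p)=j$ exactly when $p\in(\varphi_{j+1}(x),\varphi_j(x)]$, and the integral of $dp/p$ over this interval is at least $h_j(x)$. So for any adapted sequence $H_j\in[0,1]$,
$$\mathbb E H_{J(x)}\le\varepsilon+\sum_j\mathbb E[h_j(x)H_j]\le\varepsilon+\int_0^1\mathbb E\bigl[H_{T_x(p)};\,T_x(p)<\infty\bigr]\frac{dp}p.\tag{1.3}$$
The first inequality also shows that, whenever $(x,y)$ is independent of the cities (possibly with $y=x$),
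$$\mathbb P(T_y(\theta)=J(x))\le2\varepsilon.\tag{1.4}$$

Let $\mathcal I=[\delta,\delta^{-2}]$, so that $s^{1/d}\in[0.999,1.001]$ for $s\in\mathcal I$. For a randomly placed pair $x,y$ at distance $s^{1/d}$, and $p,\theta\in[\delta,1]$, set
$$R_s(p,\theta)=\frac{\mathbb P(T_y(p)<T_x(\theta)<\infty)}{p\,\theta}.$$
When $p<\theta$, this measures how often $y$ passes the lower level before $x$ passes the higher one. It is continuous in $s$, by continuity of translations in $L^1$. Let $R^+$ and $R^-$ be its maximum and minimum over $s\in\mathcal I$, and put
$$D^\pm=\iint_{\delta<p<\theta<1}(\theta-p)\,R^\pm(p,\theta)\,dp\,d\theta .$$
The next lemma is the heart of the proof.

**Lemma 1.4.** $D^+=O(\delta)$.

**Proof:** By Lemma 1.3(iii), $T_y(p)$ and $T_x(\theta)$ are both finite with probability $p\theta+O(\varepsilon)$. As $x$ and $y$ play symmetric roles,
$$R_s(p,\theta)+R_s(\theta,p)\le1+O(\delta^2).\tag{1.5}$$

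*Comparing distances.* Take $s,s',s''\in\mathcal I$ and a randomly placed triangle with $|x-y|^d=s$, $|y-z|^d=s'$ and $|z-x|^d=s''$. Given two vertices, the third is uniform on a sphere to which Lemma 1.3(iii) applies. Requiring its final level to be below a value $u$ thus multiplies the probability of an event about the other two by $u$, up to an error $O(\varepsilon)$.

Let $q=(p+\theta)/2$. If $T_y(p)<T_x(\theta)$, then $T_y(p)<T_z(q)$ or $T_z(q)<T_x(\theta)$. Apply this on the event that all three times are finite, and divide by $pq\theta\ge\delta^3$. We get
$$R_s(p,\theta)\le R_{s'}(p,q)+R_{s''}(q,\theta)+O(\delta).$$
Hence $R^+(p,\theta)\le R^-(p,q)+R^-(q,\theta)+O(\delta)$. Multiply by $\theta-p$ and integrate. Each of the two terms contributes at most $4D^-$, so
$$D^+\le8D^-+O(\delta).\tag{1.6}$$

*Using the rule of the algorithm.* Fix $\theta\in[\delta,1]$, and let $L_j=\{y:T_y(\theta)<j\}$ be the set of locations whose level is below $\theta$ when block $j$ begins. Let $\Psi(x)$ be the probability that the point nearest to $x$ in a fresh Poisson process on $V(x)$ exists and lies in $L_{J(x)}$.

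If steps $t$ and $t+1$ are both in block $j$, two applications of (1.2) give
$$\mathbb E\,\mu(C_{t+1}\cap L_j)=\mathbb P(X_{t+2}\in L_j)=\mathbb E\int_{C_t}\Psi\,d\mu .$$
Sum over these $t$.The cells omitted on the left have expected total measure at most $n/k+1$. So, for $x$ uniform,
$$\mathbb E\Psi(x)\ge\mathbb P(T_x(\theta)<J(x))-O(\varepsilon)\ge\theta-O(\varepsilon),\tag{1.7}$$
where the last step uses Lemma 1.3(iii) and (1.4).

To bound $\Psi(x)$ from above, put
$$f(s)=\kappa_{x,s}\{y:T_y(\theta)<J(x)\},\qquad \tilde f(s)=\kappa_{x,s}\{y:J(x)<T_y(\theta)<\infty\}.$$
Parametrize the fresh points by $s=|y-x|^d$. Those in $L_{J(x)}$ have intensity at most $f$. Those outside it have intensity at least $\tilde f$, because a location with $J(x)<T_y(\theta)<\infty$ belongs to $V(x)\setminus L_{J(x)}$. Adding points of the first kind and deleting points of the second can only increase $\Psi$. Thus
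$$\Psi(x)\le\int_0^\infty f(s)\exp\Bigl(-\int_0^s(f+\tilde f)\Bigr)ds .$$

By Lemma 1.3(iii) and (1.4), $W=\int_{\mathcal I}|f+\tilde f-\theta|\,ds$ has mean $O(\varepsilon\delta^{-2})$. We claim that
$$\Psi(x)\le\int_{\mathcal I}f(s)e^{-\theta s}ds+O(\delta+W).$$
This is trivial if $W>1$. Otherwise, the exponential is at most $e^{\delta+W-\theta s}$ on $\mathcal I$, we have $\int_{\mathcal I}fe^{-\theta s}ds\le2$, and the values $s\notin\mathcal I$ contribute $O(\delta)$.

Next, (1.3) and Lemma 1.3(ii) give
$$\mathbb Ef(s)\le\theta\int_\delta^1R_s(\theta,p)\,dp+O(\delta).$$
Together with (1.7), this yields
$$\theta\le\int_{\mathcal I}\theta e^{-\theta s}\int_\delta^1R_s(\theta,p)\,dp\,ds+O(\delta/\theta).$$
Use (1.5) for $p<\theta$. The main term cancels, leaving
$$\int_{\mathcal I}\theta e^{-\theta s}\Bigl(\int_\delta^\theta R_s(p,\theta)\,dp-\int_\theta^1R_s(\theta,p)\,dp\Bigr)ds\le O(\delta/\theta).$$
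Multiply by $\theta$, integrate over $[\delta,1]$, and exchange the names $p,\theta$ in the second term:
$$\iint_{\delta<p<\theta<1}\int_{\mathcal I}R_s(p,\theta)\bigl(\theta^2e^{-\theta s}-p^2e^{-ps}\bigr)\,ds\,dp\,d\theta\le O(\delta).\tag{1.8}$$

The bracket equals $\int_p^\theta u(2-us)e^{-us}du$. For $u\in[\delta,1]$, the positive part of this integrand has integral $1+e^{-2}-O(\delta)$ over $s\in\mathcal I$. Its negative part has integral at most $e^{-2}$. Since $R^\pm\le2$, (1.8) implies
$$(1+e^{-2})D^--e^{-2}D^+\le O(\delta).$$
By (1.6), $(1-7e^{-2})D^-\le O(\delta)$. As $e^2>7$, both $D^-$ and $D^+$ are $O(\delta)$. $\Box$

**Lemma 1.5.** *For $x$ uniform in $Q$ and $s\in\mathcal I$, we have $\mathbb E|\kappa_{x,s}(V(x))-\Phi(x)|=O(\omega)$.*

**Proof:** Lemma 1.3(iii), applied on a grid of mesh $\omega$, gives
$$\mathbb E\sup_{0\le\theta\le1}|\kappa_{x,s}\{\Phi<\theta\}-\theta|=O(\omega).\tag{1.9}$$
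Let $y$ have law $\kappa_{x,s}$. By (1.9), $|\Phi(x)-\Phi(y)|\le3\omega$ has probability $O(\omega)$.

Suppose that $y\prec x$ and $\Phi(y)<\Phi(x)-3\omega$. Levels fall by at most $\varepsilon$ in a block. So every $p\in(\Phi(y)+\omega,\Phi(x)-\omega)$ satisfies $T_y(p)<J(y)\le J(x)$ and $\Phi(x)\ge p+\omega$. This interval has length at least $\omega$.

Apply (1.3) with $H_j=\mathbf 1\{T_y(p)<j,\ \varphi_{j+1}(x)\ge p+\omega\}$, and integrate over $p$. The supposed event has probability at most
$$\frac1\omega\Bigl(\varepsilon+\iint_{\delta<p,\ p+\omega<\theta<1}R_s(p,\theta)\,dp\,d\theta\Bigr)\le\frac\varepsilon\omega+\frac{D^+}{\omega^2}=O(\omega).$$
The same holds with $x$ and $y$ exchanged. The events $y\succ x$ and $\Phi(y)<\Phi(x)$ therefore differ with probability $O(\omega)$, and (1.9) concludes. $\Box$

**Proof of Theorem 1.1:** Let $r_*^d=\omega^{-1/2}$ and $\zeta=\omega^{1/6}$. By Lemma 1.2, truncating all steps at $r_*$ and dropping the closing edge changes $NN/n$ by $O(\zeta)$ in mean. Define
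$$G(x)=\int_0^{r_*}e^{-\mu(V(x)\cap B(x,r))}dr,\qquad g(p)=\int_0^{r_*}e^{-pr^d}dr .$$
By (1.2), $\min(r_{t+1},r_*)$ and $\int_{C_t}G\,d\mu$ have the same mean given $\mathcal F_t$, where $r_{N+1}=0$. Their difference is $\mathcal F_{t+2}$-measurable and has bounded conditional second moment. Summing separately over even and odd $t$, we see that the truncated length differs from $\int_QG\,d\mu$ by $O(\sqrt n)$ in mean.

By Lemma 1.5, for $x$ uniform,
$$\mathbb E|G(x)-g(\Phi(x))|=O(\delta+\omega r_*^d)=O(\sqrt\omega).$$
Averaging Lemma 1.3(iii) over placements gives $\mathbb E|\mu\{\Phi<\theta\}/n-\theta|=O(\varepsilon)$. Since $g$ is monotone and bounded by 2, the average of $g\circ\Phi$ over $Q$ is within $O(\varepsilon)$, in mean, of
$$\int_0^1g(p)\,dp=a_d-\int_{r_*}^\infty\frac{1-e^{-r^d}}{r^d}\,dr=a_d-O(\sqrt\omega).$$
Hence $\mathbb E|NN/n-a_d|=O(\zeta)$ in the Poisson model.

Finally, let $t=\lfloor(1-\zeta)n\rfloor$. In both the Poisson model and $I_n$, the edges after the first $t$ have expected total length $O(\zeta n)$, by the deterministic part of Lemma 1.2. The law of the first $t$ steps on $I_n$ has density
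$$\frac{\mathbb P(\mathrm{Poisson}(\mu(V_t))=n-1-t)}{\mathbb P(\mathrm{Poisson}(n)=n-1)}=O(\zeta^{-1/2})$$
with respect to their law in the Poisson model. Therefore $\mathbb E|NN(I_n)/n-a_d|=O(\sqrt\zeta)$, which is exponentially small in $d$. $\Box$

## 2. The optimal tour and the performance ratio

Since $a_d=1+(1-\gamma)/d+O(1/d^2)$, we need $b_d$ to order $1/d$. We solve a limiting problem on a tree, using the cavity recursion of [8] and the construction of Aldous [1]. We then carry a primal and a dual solution back to the cube.

**Theorem 2.1.** *As $d\to\infty$, we have $b_d=1+K/d+o(1/d)$, where $K=2-2\gamma-\ln2$.*

**Proof:** We again use Poisson cities, for which $\mathbb E\,OPT/n\to b_d$. Give the edge $uv$ the weight $w(uv)=|u-v|^d$.

Consider the tree with root $o$ in which the weights from each vertex to its children form independent rate-one Poisson processes on $(0,\infty)$. Fix $M$ and a depth. The neighborhood of a typical city to that depth, in the graph of edges of weight at most $M$, converges in total variation to the corresponding neighborhood of $o$ as $d\to\infty$ (compare [11]). Indeed, boundedly many independent displacements of weight at most $M$ have lengths tending to 1 and inner products tending to 0. The overlaps of the balls explored then have measure tending to 0, and no extra edge appears.

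On the tree, write $\langle F\rangle=\frac12\mathbb E\sum_{v\sim o}F(o,v)$. By the Mecke formula, this can be computed by joining two independent trees with an edge of weight $w$ and integrating over $w$. In particular, it is unchanged when $o$ and $v$ are exchanged.

*The solution on the tree.* Consider the recursion
$$Y_{v\to u}=\text{second smallest of }\{w(vv')/Y_{v'\to v}:\ v'\sim v,\ v'\ne u\}.\tag{2.1}$$
If the inputs are independent and identically distributed with mean $\sqrt2$, the ratios form a Poisson process of rate $\sqrt2$. The output then has the law of $\mathrm{Gamma}(2)/\sqrt2$, whose mean is again $\sqrt2$.

Kolmogorov's theorem thus provides messages with this law directed toward the root, and (2.1) defines all the others. Seen from an edge, the two incoming families of messages are independent copies of each other. So the symmetry of $\langle\cdot\rangle$ persists.

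Let $\xi(uv)=\mathbf 1\{w(uv)<Y_{u\to v}Y_{v\to u}\}$. By (2.1), $\xi(uv)=1$ exactly when $w(uv)/Y_{v\to u}$ is one of the two smallest ratios at $u$. So $\xi$ selects two edges at each vertex. For independent messages $Y,Y'$, we have $\mathbb E[Y\ln Y]=\sqrt2\,(\frac32-\gamma-\frac12\ln2)$, and hence
$$\langle\xi\ln w\rangle=\tfrac12\,\mathbb E\bigl[YY'(\ln(YY')-1)\bigr]=K.\tag{2.2}$$

Let $m_2(v)$ and $m_3(v)$ be the second and third smallest ratios at $v$, taken over all its neighbors. Put $\pi(v)=\frac12\ln(m_2(v)m_3(v))$.

- If $\xi(uv)=1$, the messages on $uv$ are $m_3(u)$ and $m_3(v)$. So $w(uv)$ is at most both $m_2(u)m_3(v)$ and $m_3(u)m_2(v)$, which gives $\ln w(uv)\le\pi(u)+\pi(v)$.
- If $\xi(uv)=0$, the messages are $m_2(u)$ and $m_2(v)$, and all these inequalities are reversed.

Consequently,
$$2\,\mathbb E\pi(o)-\bigl\langle(\pi(o)+\pi(v)-\ln w)^+\bigr\rangle=\langle\xi\ln w\rangle=K.\tag{2.3}$$

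Now replace $\xi$ and $\pi$ by their conditional expectations given the weights. By the symmetry above, these do not depend on which end of an edge serves as the root. The new $\xi$ takes values in $[0,1]$, sums to 2 at each vertex, and satisfies (2.2). By Jensen's inequality, the left side of (2.3) does not decrease.

Call a function *local* if it depends only on a neighborhood of bounded depth and bounded weights. Fix $\eta\in(0,1/4)$.

*Lower bound.* Truncate $\pi$ from above, and then approximate it in mean by bounded local functions with the same upper bound. Only edges of bounded weight now contribute to (2.3). By dominated convergence, some bounded local $\pi'$ makes its left side at least $K-\eta$.

Apply $\pi'$ to the cities, using the value 0 where the relevant neighborhood is not a tree. Every tour $H$ has degree 2 everywhere, so
$$d\sum_{e\in H}(|e|-1)\ge\sum_{e\in H}\ln w(e)\ge2\sum_v\pi'(v)-\sum_{uv}\bigl(\pi'(u)+\pi'(v)-\ln w(uv)\bigr)^+ .$$
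Take expectations, divide by $n$, and let $n\to\infty$ and then $d\to\infty$. We obtain $\liminf_d d(b_d-1)\ge K-\eta$.

*Upper bound.* By truncation and martingale convergence, there are symmetric local functions $\xi'$, with values in $[0,1]$ and supported on bounded weights, for which $\langle|\xi'-\xi|(1+|\ln w|)\rangle$ is arbitrarily small. Apply one to the edges between cities, using the value 0 on edges whose neighborhood is not a tree. We take the depth of that neighborhood to be at least $1/\eta$.

Divide the value of each edge $uv$ by $\max(1,\deg(u)/2,\deg(v)/2)$, where $\deg$ is the sum of the values at a vertex. This operation is local, and its effect on the tree vanishes as $\xi'\to\xi$. For large $d$, we thus obtain a vector $\chi$ in the polytope $\{0\le\chi\le1,\ \deg\le2\}$. Its support has girth at least $1/\eta$ and weights at most some $M=M(\eta)$, and
$$\mathbb E\sum\chi\ge(1-\eta)n,\qquad\mathbb E\sum\chi\ln w\le(K+\eta)n,\qquad\mathbb E\sum\chi|\ln w|=O(n).$$

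At an extreme point of this polytope, the fractional edges have value $1/2$ and form vertex-disjoint odd cycles [3]. Choose a random extreme point with mean $\chi$. Replace each fractional cycle by a uniform maximum matching of that cycle. Then delete a uniform edge from each cycle of the resulting graph.

This gives a family $H$ of disjoint paths, which contains each edge $e$ with probability between $(1-2\eta)\chi(e)$ and $\chi(e)$. Counting isolated cities as paths, the number $P$ of paths has mean $O(\eta n)$. Since $e^u\le1+u+u^2$ for $u\le1$,
$$\mathbb E\sum_{e\in H}(|e|-1)\le\bigl(K+O(\eta)\bigr)\frac nd+\frac n{d^2}\int_0^M\ln^2w\,dw .$$

Join the paths by the nearest neighbor rule: traverse a path, jump to the closest endpoint of an unused path, and repeat. The starting points of jumps of length at least $r$ are at mutual distance at least $r$. So there are at most $\min(P,S(r))$ such jumps. Use $\min(P,S(r))\le\sqrt{P\,S(r)}$ for $r\le1.01$. By Cauchy–Schwarz and Lemma 1.2, the total excess of the jump lengths over 1 has mean at most
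$$O(\sqrt\eta\,n)\int_1^{1.01}r^{-d/6}dr+O(1.01^{-d/3}n),$$
which is $O(\sqrt\eta\,n/d)$ for large $d$. The closing edge costs $o(n)$.

Hence $\limsup_d d(b_d-1)\le K+O(\sqrt\eta)$. Letting $\eta\to0$ completes the proof. $\Box$

**Corollary 2.2.** *The performance ratio of $[NN]$ satisfies*
$$\lim_{d\to\infty}\ \limsup_{n\to\infty}\ \mathbb E\,\bigl|\,d\,(1-\rho(I_n))-(\gamma+\ln2-1)\bigr|=0 .$$

**Proof:** Since $\rho\le1$,
$$a_d\,|\rho(I_n)-b_d/a_d|\le|OPT(I_n)/n-b_d|+|NN(I_n)/n-a_d| .$$
The first term tends to 0 in mean by [4], and Theorem 1.1 bounds the second. By Theorem 2.1,
$$\frac{b_d}{a_d}=1-\frac{1-\gamma-K}{d}+o(1/d),$$
and $1-\gamma-K=\gamma+\ln2-1$. $\Box$

Theorem 1.1 shows that the lower and upper limits of $\mathbb E\,NN(I_n)/n$ have the same expansion to every order in $1/d$. Whether they are equal remains open. For the optimal tour, our argument does not give the remainder $O(1/d^2)$ conjectured in [12].
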